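\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Computing mixed Schatten norms beyond the Birkhoff contraction condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spq}[1]{\lVert #1\rVert_{S_p\to S_q}}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
The power method computes the $p\to q$ norm of a positive matrix with Birkhoff contraction ratio $\kappa$ when $\kappa^2(q-1)<p-1$. We show that the norm can be computed efficiently without this condition. Fix any rational $1<p,q<\infty$ and any $\kappa_0<1$. A deflated power method computes the $S_p\to S_q$ norm of a completely positive map $\Phi$ to relative error $\eps$, in time polynomial in the input size and $\log(1/\eps)$, provided that $\Phi\otimes\bar\Phi$ is positively improving with ratio at most $\kappa_0$. For positive matrices and entanglement breaking maps it suffices to assume this of $\Phi$ itself. The running time is doubly exponential in the projective diameter of $\Phi\otimes\bar\Phi$. For every $p<q$ we show that this dependence is necessary under the exponential time hypothesis, and that the problem is NP-hard for unital channels when the diameter is unrestricted. Maps that are only positive behave differently: as soon as $\kappa_0^2(q-1)>p-1$, no algorithm polynomial in the input size and $\log(1/\eps)$ handles all such maps of ratio at most $\kappa_0$, unless $\mathrm{FPT}=\mathrm{W}[1]$.

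\section{Introduction}
The $p\to q$ norm of a matrix $A\in\R^{m\times n}$ is
$$\|A\|_{p\to q}=\max_{x\ne0}\frac{\|Ax\|_q}{\|x\|_p}.$$
For nonnegative $A$ and $p\ge q$ it can be computed by Boyd's nonlinear power method \cite{Boyd}, and efficient algorithms are known \cite{BV,OV,PS}. The hypercontractive range $p<q$ is much less well understood. The best convergence result we know in this range uses the Birkhoff contraction ratio $\kappa(A)$.

\begin{thm}[Theorem 4.2 and Corollary 4.1, \cite{GHT}]\label{ght}
Let $A$ have positive entries and let $1<p,q<\infty$. If
\begin{equation}\label{birk}
\kappa(A)^2\,(q-1)<p-1,
\end{equation}
then from every positive starting vector the power method converges linearly to a maximizer of $\|Ax\|_q/\|x\|_p$.
\end{thm}

Completely positive maps are the noncommutative counterpart of nonnegative matrices. For them the quantity of interest is
$$\spq{\Phi}=\max\frac{\|\Phi(X)\|_q}{\|X\|_p},$$
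where $X$ ranges over nonzero Hermitian matrices and the norms are Schatten norms. ShahverdiKondori and Chan \cite{SC} carried the Hilbert metric argument over to this setting, and showed that positively improving maps have $\kappa(\Phi)<1$. (Their Lipschitz bound for the duality maps is valid when $q\le2\le p$; we do not use it.) Kochanowski, Fawzi and Rouz\'e \cite{KFR} gave an efficient algorithm for all $p\ge q$ and proved NP-hardness for $p=1<q$. Covering nets give approximations of several hypercontractive norms \cite{SW,BH}, at a cost that is polynomial or exponential in $1/\eps$.

When \eqref{birk} fails, the power method can have several positive fixed points. We ask whether the norm then becomes hard to compute. For fixed rational $1<p,q<\infty$ and inputs of bit length $N$, we prove the following.
\begin{itemize}
\item If $\Phi$ is completely positive and $\Phi\otimes\bar\Phi$ has projective diameter at most $\Delta$, where $\Delta\ge1$, then $\spq\Phi$ can be computed to relative error $\eps\le1/4$ in time $N^{O(1)}(\log_2\frac1\eps)^{e^{O(\Delta)}}$ (Theorem \ref{main}). No relation between $p$, $q$ and $\Delta$ is needed. For positive matrices and entanglement breaking maps, any fixed bound $\kappa\le\kappa_0<1$ therefore gives polynomial time at all exponents (Corollary \ref{cor}).
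\item For every $p<q$ the problem is NP-hard for unital channels, and under the exponential time hypothesis the exponent $e^{O(\Delta)}$ cannot be replaced by $e^{o(\Delta)}$ (Theorem \ref{np}).
\item For maps that are only positive, computing the norm to exponentially small error is $\mathrm{W}[1]$-hard as soon as $\kappa_0^2(q-1)>p-1$ (Theorem \ref{w1}).
\end{itemize}
To our knowledge the first result is new even for matrices. We do not settle the case of general completely positive maps with a bound on $\kappa(\Phi)$ alone.

\section{Hilbert metric and completely positive maps preliminaries}
We write $H^n$, $H^n_+$ and $H^n_{++}$ for the Hermitian, positive semidefinite and positive definite $n\times n$ matrices. The operator norm is $\|A\|$, and $\ip AB=\tr(A^\dagger B)$. The conjugate exponent of $a$ is $a^*$, and throughout we put
$$s=p^*.$$
The letters $C,c$ denote positive constants that depend only on $p,q$ and may change from line to line.

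\begin{defi}
A linear map $\Phi:\C^{n\times n}\to\C^{m\times m}$ is \emph{positive} if $\Phi(H^n_+)\subseteq H^m_+$, and \emph{positively improving} if $\Phi(H^n_+\setminus\{0\})\subseteq H^m_{++}$. It is \emph{completely positive} if $\Phi(X)=\sum_iV_iXV_i^\dagger$. It is \emph{entanglement breaking} if $\Phi(X)=\sum_j\ip{M_j}{X}N_j$ with $M_j,N_j\succeq0$.
\end{defi}

A map is given to an algorithm by its Choi matrix $C_\Phi=\sum_{i,j}e_ie_j^\dagger\otimes\Phi(e_ie_j^\dagger)$, with entries in $\Q(i)$ and total bit length $N$. Complete positivity is equivalent to $C_\Phi\succeq0$.

If $\Phi$ is positive and $X,W$ are Hermitian, splitting them into positive and negative parts gives $|\ip W{\Phi(X)}|\le\ip{|W|}{\Phi(|X|)}$. Hence
\begin{equation}\label{bil}
\spq\Phi=\max\{\ip W{\Phi(X)}:X,W\succeq0,\ \|X\|_p=\|W\|_{q^*}=1\}=\|\Phi^*\|_{S_{q^*}\to S_s}.
\end{equation}
For nonzero $A\succeq0$ let $J_a(A)=A^{a-1}/\|A\|_a^{a-1}$. This is the unique unit vector of $S_{a^*}$ with $\ip{J_a(A)}A=\|A\|_a$. So a maximizing pair in \eqref{bil} satisfies
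\begin{equation}\label{crit}
W=J_q(\Phi(X)),\qquad X=J_s(\Phi^*(W)).
\end{equation}

Let $v=\max(a,a^*)$. The Clarkson--McCarthy inequalities (see \cite{BCL}) give $\|\frac{U+V}2\|_a^v+\|\frac{U-V}2\|_a^v\le1$ for unit vectors $U,V$ of $S_a$. Therefore
\begin{equation}\label{uc}
\|U+V\|_a\ge2(1-t)\quad\Longrightarrow\quad\|U-V\|_a\le2(vt)^{1/v}.
\end{equation}
Since $\ip{J_a(A)+J_a(B)}B\ge2\|B\|_a-2\|A-B\|_a$, it follows that
\begin{equation}\label{holder}
\|J_a(A)-J_a(B)\|_{a^*}\le2\bigl(v\|A-B\|_a/\|B\|_a\bigr)^{1/v}.
\end{equation}

The Hilbert projective distance of $A,B\succ0$ is $d_H(A,B)=\min\{\ln(b/a):a>0,\ aB\preceq A\preceq bB\}$. The \emph{projective diameter} of a positively improving map is
\begin{equation}\label{cross}
\Delta(\Phi)=\sup d_H(\Phi(X),\Phi(X'))=\sup\ln\frac{\ip W{\Phi(X)}\ip{W'}{\Phi(X')}}{\ip{W'}{\Phi(X)}\ip W{\Phi(X')}},
\end{equation}
with suprema over nonzero $X,X',W,W'\succeq0$. For other maps we put $\Delta(\Phi)=\infty$. Clearly $\Delta(\Phi^*)=\Delta(\Phi)$. The contraction ratio $\kappa(\Phi)$ is the Lipschitz constant of $\Phi$ for $d_H$.

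\begin{thm}[Birkhoff--Hopf, see \cite{EN}]
If $\Phi$ is positively improving, then $\kappa(\Phi)=\tanh(\Delta(\Phi)/4)$.
\end{thm}

Write $\Phi\le\Psi$ if $\Psi-\Phi$ is a positive map. For $Z,Y\succ0$ let $\Phi_{Z,Y}(X)=\ip ZXY$.

\begin{lemma}\label{pinch}
If $a\Phi_{Z,Y}\le\Phi\le b\Phi_{Z,Y}$ with $a>0$, then $\Delta(\Phi)\le2\ln(b/a)$. Conversely, a positively improving $\Phi$ satisfies these inequalities with $Z=\Phi^*(I)$, $Y=\Phi(I)/\tr\Phi(I)$ and $b=1/a=e^{\Delta(\Phi)}$.
\end{lemma}
\begin{proof}
For the first claim, bound each of the four factors in \eqref{cross}. For the second, take $X'=I$ and $W'=I$, and note that exchanging $X$ and $X'$ inverts the quotient.
\end{proof}

\begin{defi}
For a completely positive $\Phi$, let $\bar\Phi(X)=\overline{\Phi(\bar X)}=\sum_i\bar V_iX\bar V_i^\dagger$, where the bar is entrywise conjugation. The \emph{two-copy diameter} of $\Phi$ is $\Delta_2(\Phi)=\Delta(\Phi\otimes\bar\Phi)$.
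\end{defi}

\begin{lemma}\label{two}
Let $\Phi$ be completely positive. Then $\Delta(\Phi)\le\Delta_2(\Phi)$. Moreover:
\begin{enumerate}
\item If $\Phi$ is entanglement breaking, then $\Delta_2(\Phi)\le8\Delta(\Phi)$.
\item If $C_\Phi\succ0$, then $\Delta_2(\Phi)\le4\,d_H(C_\Phi,\bar Z\otimes Y)$ for all $Z,Y\succ0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first inequality, tensor the four matrices in \eqref{cross} with $I$. Next consider the identity
$$\Psi\otimes\bar\Psi-\Lambda\otimes\bar\Lambda=(\Psi-\Lambda)\otimes\bar\Psi+\Lambda\otimes(\bar\Psi-\bar\Lambda).$$
The tensor product of an entanglement breaking map and a positive map is positive. So the right side is positive when $\Lambda\le\Psi$ are both entanglement breaking. It is also positive when $\Lambda$ and $\Psi-\Lambda$ are completely positive. Apply this to the pairs $(a\Phi_{Z,Y},\Phi)$ and $(\Phi,b\Phi_{Z,Y})$. In part 1 we take $a,b,Z,Y$ from Lemma \ref{pinch}. In part 2 we use that $\Phi_{Z,Y}$ has Choi matrix $\bar Z\otimes Y$. In both cases Lemma \ref{pinch} gives $\Delta_2(\Phi)\le2\ln(b^2/a^2)$.
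\end{proof}

\section{Deflated power method for $\spq\Phi$}
In this section we prove the main result, Theorem \ref{main}. We run the power method on the output side. For $Y\succ0$ put
$$\cS(Y)=\Phi\bigl(J_s(\Phi^*J_q(Y))\bigr),\qquad F(Y)=\|\Phi^*J_q(Y)\|_s.$$
By \eqref{bil}, $F\le\spq\Phi$. Fix a maximizing pair $(X_*,W_*)$ and let $Y_*=\Phi(X_*)$. By \eqref{crit}, $\cS(Y_*)=Y_*$ and $F(Y_*)=\spq\Phi$.

The map $\cS$ need not be a contraction. We show that it contracts outside a number of directions that does not depend on the dimension. We freeze these directions, iterate in the others, and optimize over the frozen ones. Treating unstable directions separately is the idea of the Lyapunov--Schmidt reduction and of the recursive projection method \cite{SK}. Our search for a starting point is a form of subspace enumeration \cite{ABS,SW}.

Let $\Phi$ be completely positive, let $\Delta\ge\max(1,\Delta_2(\Phi))$ be an integer, and put $L=3^\Delta$. We write $x\lesssim y$ for $x\le L^Cy$, and $A\asymp B$ for $L^{-C}B\preceq A\preceq L^CB$. In each lemma, the exponent $C$ in the conclusion may depend on the exponent in the hypothesis. Let
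$$Z_0=\Phi^*(I)/\|\Phi^*(I)\|_s,\qquad Y_0=\Phi(I)/\|\Phi(I)\|_q,$$
and divide $\Phi$ by the number $\|\Phi^*(I)\|_s\|\Phi(I)\|_q/\tr\Phi(I)$. Lemma \ref{pinch}, applied to $\Phi$ and to $\Phi\otimes\bar\Phi$, then gives
\begin{equation}\label{normal}
L^{-1}\Phi_{Z_0,Y_0}\le\Phi\le L\,\Phi_{Z_0,Y_0},\qquad\Phi\otimes\bar\Phi\le L\,\Phi_{Z_0\otimes\bar Z_0,\,Y_0\otimes\bar Y_0}.
\end{equation}
In particular $L^{-1}\le\spq\Phi\le L$, and so $L^{-2}\le\ip{Z_0}{X_*}\le1$. Hence
$$Y_*\in\mathcal I:=\{Y:L^{-3}Y_0\preceq Y\preceq LY_0\}.$$
If $Y\asymp Y_0$, then $\Phi^*J_q(Y)\asymp\ip Y{J_q(Y)}Z_0\asymp Z_0$, and in the same way $\cS(Y)\asymp Y_0$.

For $Y\asymp Y_0$ and $Z\asymp Z_0$ define the norms
\begin{align*}
\|K\|_Y&=\|Y^{-\frac12}KY^{-\frac12}\|,&|K|_Y&=\|Y^{\frac q4-\frac12}KY^{\frac q4-\frac12}\|_2,\\
\|G\|_Z&=\|Z^{-\frac12}GZ^{-\frac12}\|,&|G|_Z&=\|Z^{\frac s4-\frac12}GZ^{\frac s4-\frac12}\|_2.
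\end{align*}
A star denotes the dual norm, so that $\|H\|_Z^*=\|Z^{1/2}HZ^{1/2}\|_1$. H\"older's inequality gives $|K|_Y\lesssim\|K\|_Y$ and $|G|_Z\lesssim\|G\|_Z$. For all complex matrices $H,W$ we also have
\begin{equation}\label{smooth}
\|\Phi(H)\|_Y\lesssim\|H\|_Z^*\lesssim\|H\|_p,\qquad\|\Phi^*(W)\|_Z\lesssim\|W\|_Y^*\lesssim\|W\|_{q^*}.
\end{equation}
For $H\succeq0$ the first inequality follows from \eqref{normal}. In general, split $Z^{1/2}HZ^{1/2}$ into four positive semidefinite parts. The second inequality is H\"older's, and the other two are symmetric.

The derivative $DJ_q(Y)$ is the Hessian of the convex function $\|\cdot\|_q$, so it is a positive semidefinite operator on $H^m$. Let $P$ be its square root. Similarly let $Q$ be the square root of $DJ_s(Z)$ on $H^n$. Put $\theta=2/\max(2,q,s)$.

\begin{lemma}\label{interp}
Let $Y\asymp Y_0$ and $Z\asymp Z_0$. For $K\in H^m$ and $G\in H^n$,
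$$\|K\|_q+\|PK\|_2\lesssim|K|_Y^\theta\|K\|_Y^{1-\theta},\qquad\|G\|_s+\|QG\|_2\lesssim|G|_Z^\theta\|G\|_Z^{1-\theta}.$$
\end{lemma}
\begin{proof}
By symmetry we treat only $K$. Since $|K|_Y\lesssim\|K\|_Y$, it suffices to prove the bound with any exponent at least $\theta$. Work in an eigenbasis of $Y$, with eigenvalues $y_i$. Differentiating $J_q$ and dropping the nonpositive term that comes from its denominator gives
$$\|PK\|_2^2\le(q-1)\|Y\|_q^{1-q}\sum_{i,j}|K_{ij}|^2\int_0^1(ty_i+(1-t)y_j)^{q-2}\,dt.$$

Let $q\le2$. As $ty_i+(1-t)y_j\ge2\sqrt{t(1-t)y_iy_j}$, the integral is at most $\frac\pi2(y_iy_j)^{q/2-1}$. Thus $\|PK\|_2\lesssim|K|_Y$. H\"older's inequality gives $\|K\|_q\lesssim|K|_Y$.

Let $q>2$. The integral is at most $y_i^{q-2}+y_j^{q-2}$, so $\|PK\|_2^2\lesssim\tr(Y^{q-2}K^2)\lesssim\|K\|_q^2$. The function $z\mapsto Y^{qz/4-1/2}KY^{qz/4-1/2}$ has operator norm $\|K\|_Y$ on $\operatorname{Re}z=0$ and $S_2$ norm $|K|_Y$ on $\operatorname{Re}z=1$. The three lines theorem for Schatten classes \cite{Simon}, at $z=2/q$, gives $\|K\|_q\le|K|_Y^{2/q}\|K\|_Y^{1-2/q}$.
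\end{proof}

The next lemma is the only place where the second copy of $\Phi$ is used. Testing $\Phi\otimes\bar\Phi$ on an entangled vector is a device of Hayden and Winter \cite{HW}.

\begin{lemma}\label{low}
Let $Y\asymp Y_0$, $Z\asymp Z_0$ and $0<\delta<1$. A singular value decomposition yields a subspace $E\subseteq H^m$ with $\dim E\lesssim\delta^{-2}$ such that, for all $H\in H^n$,
$$\dist(\Phi(H),E)\lesssim\delta^\theta\|H\|_p,\qquad\dist(\Phi(QH),E)\lesssim\delta^\theta\|H\|_2.$$
Here distances are taken in the norm $|\cdot|_Y$.
\end{lemma}
\begin{proof}
View $\Phi$ as an operator between the Euclidean spaces $(H^n,|\cdot|_Z^*)$ and $(H^m,|\cdot|_Y)$. It has the same singular values as the map $h\mapsto\sum_iU_ihU_i^\dagger$ on $S_2$, where $U_i=Y^{q/4-1/2}V_iZ^{s/4-1/2}$. The sum of their squares is
$$\Bigl\|\sum_iU_i\otimes\bar U_i\Bigr\|_2^2=\sum_{i,j}\bigl|\tr(Y^{q/2-1}V_iZ^{s/2-1}V_j^\dagger)\bigr|^2.$$
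Identify matrices with vectors so that $A\otimes\bar B$ acts as $X\mapsto AXB^\dagger$. Let $x$ and $y$ be the vectors of $Z^{s/2-1}$ and $Y^{q/2-1}$. By \eqref{normal}, the sum above equals
$$y^\dagger(\Phi\otimes\bar\Phi)(xx^\dagger)\,y\ \lesssim\ x^\dagger(Z\otimes\bar Z)x\cdot y^\dagger(Y\otimes\bar Y)y=\tr Z^s\,\tr Y^q\lesssim1.$$
Let $E$ be spanned by the left singular vectors whose singular values exceed $\delta$. Then $\dim E\lesssim\delta^{-2}$.

By duality, $\dist(\Phi(H),E)$ is the maximum of $\ip{\Phi^*(W)}H$ over all $W\in H^m$ that annihilate $E$ and have $|W|_Y^*\le1$. For such $W$ we have $|\Phi^*(W)|_Z\le\delta$ by the choice of $E$. By \eqref{smooth} we also have $\|\Phi^*(W)\|_Z\lesssim\|W\|_Y^*\lesssim|W|_Y^*\le1$. Lemma \ref{interp} gives $\|\Phi^*(W)\|_s+\|Q\Phi^*(W)\|_2\lesssim\delta^\theta$, and both claims follow.
\end{proof}

\begin{lemma}\label{start}
For $0<\eta<1$ one can compute, in time $N^{C}\exp((L/\eta)^C)$, a list of matrices in $\cS(\mathcal I)$ such that some $Y$ on the list has $\|Y_*-Y\|_Y\le\eta$.
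\end{lemma}
\begin{proof}
Apply Lemma \ref{low} at $(Z_0,Y_0)$. Then $\dist(Y_*,E)\lesssim\delta^\theta$, and $|Y_*|_{Y_0}\le L$. Take a grid that is a $\delta$-net of the ball of radius $L$ in $E$. It has $\exp((L/\delta)^C)$ points. For each grid point, compute a point $Y'\in\mathcal I$ that is nearest to it in $|\cdot|_{Y_0}$, up to an error $\delta$. This is a convex quadratic program over an order interval, and the ellipsoid method solves it in polynomial time \cite{GLS}. Put $\cS(Y')$ on the list.

Since $Y_*\in\mathcal I$, one of these points has $|Y'-Y_*|_{Y_0}\lesssim\delta^\theta$. Also $\|Y'-Y_*\|_{Y_0}\le L$, so $\|Y'-Y_*\|_q\lesssim\delta^{\theta^2}$ by Lemma \ref{interp}. Now apply, in turn, \eqref{holder} for $J_q$, the bound $\|\Phi^*\|_{S_{q^*}\to S_s}\le L$, \eqref{holder} for $J_s$, and \eqref{smooth}. Both denominators in \eqref{holder} equal $\spq\Phi\ge1/L$. We obtain $\|\cS(Y')-Y_*\|_{Y_0}\lesssim\delta^c$. As $\cS(Y')\asymp Y_0$, it suffices to take $\delta=(\eta/L)^C$.
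\end{proof}

\begin{lemma}\label{deflate}
Let $Y\asymp Y_0$. One can compute an operator $R(K)=\sum_{i=1}^r\ell_i(K)A_i$ on $H^m$ such that $r\lesssim1$, $\sum_i\|A_i\|_Y\le1$, $|\ell_i(K)|\lesssim\|K\|_Y$, and
$$\|D\cS(Y)K-R(K)\|_Y\le\tfrac18\|K\|_Y\qquad\text{for all }K\in H^m.$$
\end{lemma}
\begin{proof}
Put $Z=\Phi^*J_q(Y)$ and $M=P\Phi Q$. The chain rule gives
$$D\cS(Y)=\Phi Q^2\Phi^*P^2=(\Phi Q)\,M^*P.$$
By Lemma \ref{interp}, $\|PK\|_2\lesssim\|K\|_Y$ and $\|QG\|_2\lesssim\|G\|_Z$. The dual of the latter bound is $\|QH\|_Z^*\lesssim\|H\|_2$. So \eqref{smooth} gives $\|\Phi(QH)\|_Y\lesssim\|H\|_2$, and all singular values of $M$ are $\lesssim1$.

Take $E$ from Lemma \ref{low}. The matrices $H$ for which $\Phi(QH)$ is orthogonal to $E$ in $|\cdot|_Y$ form a subspace of codimension at most $\dim E$. On this subspace $|\Phi(QH)|_Y\lesssim\delta^\theta\|H\|_2$, and hence $\|MH\|_2\lesssim\delta^{\theta^2}\|H\|_2$ by Lemma \ref{interp}. Let $M_r$ consist of the first $r=\max(1,\dim E)$ terms of the singular value decomposition of $M$. The min-max principle gives $\|M-M_r\|_{S_2\to S_2}\lesssim\delta^{\theta^2}$.

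Put $R=(\Phi Q)M_r^*P$ and choose $\delta=L^{-C}$ so that the error is at most $1/8$. Each of the $r$ terms of $R$ is a functional of norm $\lesssim1$ times a matrix of norm $\lesssim1$. Rescaling the two factors gives the stated normalization.
\end{proof}

For $q>2$ the map $J_q$ has no dimension-free Lipschitz bound for $d_H$. The next lemma avoids this difficulty by measuring its values in $S_{q^*}$.

\begin{lemma}\label{holo}
Let $Y\asymp Y_0$. For some $\rho=L^{-C}\le1/2$, the maps $\cS$ and $F$ extend holomorphically to the complex ball $\{Y+K:\|K\|_Y<\rho\}$. On this ball $\|\cS\|_Y\lesssim1$ and $|F|\lesssim1$.
\end{lemma}
\begin{proof}
Let $A=Y+K$ and $k=Y^{-1/2}KY^{-1/2}$, with $\|k\|\le1/2$. Then $A+A^\dagger\succ0$, so the principal powers of $A$ are holomorphic in $K$. For $0<t<1$,
$$A^t=\frac{\sin\pi t}\pi\int_0^\infty A(A+\lambda)^{-1}\lambda^{t-1}\,d\lambda.$$
Put $B=(Y+\lambda)^{-1/2}$ and $G=Y^{1/2}B$. Then $A+\lambda=B^{-1}(I+GkG)B^{-1}$ and $G^2+\lambda B^2=I$. The Neumann series gives
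$$A(A+\lambda)^{-1}=G\bigl[I+\lambda Bk(I+G^2k)^{-1}B\bigr]G.$$
The bracket has norm at most $2$. By the Cauchy--Schwarz inequality in $\lambda$, all vectors $x,y$ satisfy $|x^\dagger A^ty|\le2(x^\dagger Y^tx)^{1/2}(y^\dagger Y^ty)^{1/2}$. Thus $\|Y^{-t/2}A^tY^{-t/2}\|\le2$, and so $\|A^t\|_{q/t}\le2\|Y\|_q^t$.

Take $j=\lfloor q\rfloor$ and $t=(q-1)/j$. H\"older's inequality gives
$$\|A^{q-1}\|_{q^*}\le2^j\|Y\|_q^{q-1},\qquad|\tr A^q|\le2^{j+1}\tr Y^q.$$
By the Schwarz lemma, $|\tr A^q/\tr Y^q-1|\le1/2$ when $\|K\|_Y\le c$. On this smaller ball, $(\tr A^q)^{1/q}$ and $J_q(A)=A^{q-1}(\tr A^q)^{-1/q^*}$ are holomorphic, and $\|J_q(A)\|_{q^*}\le C$. The same statements hold for $J_s$ around $Z=\Phi^*J_q(Y)$.

By \eqref{smooth}, $\|\Phi^*J_q(A)\|_Z\lesssim1$. The Schwarz lemma then gives $\|\Phi^*J_q(A)-Z\|_Z<c$ for $\|K\|_Y<L^{-C}$. So the two extensions can be composed, and a last application of \eqref{smooth} bounds $\cS$.
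\end{proof}

\begin{thm}\label{main}
Fix rational $1<p,q<\infty$. There is a deterministic algorithm which, given a completely positive map $\Phi$ of bit length $N$, an integer $\Delta\ge\max(1,\Delta_2(\Phi))$ and $0<\eps\le1/4$, computes $\spq\Phi$ to relative error $\eps$ in time
$$N^C\,\bigl(\log_2\tfrac1\eps\bigr)^{e^{C\Delta}}.$$
\end{thm}
\begin{proof}
\emph{Step 1: the deflated iteration.}
Let $Y\in\cS(\mathcal I)$ and take $R$ from Lemma \ref{deflate}. Extend $R$ complex linearly. Then $D\cS(Y)-R$ has norm at most $1/4$ for $\|\cdot\|_Y$. By Lemma \ref{holo} and Cauchy's estimates, there is $\sigma=L^{-C}<\rho$ such that $D\cS(Y+K)-D\cS(Y)$ has norm at most $1/4$ on the complex ball $\mathcal B=\{K:\|K\|_Y\le\sigma\}$.

Call $Y$ \emph{usable} if $\|\cS(Y)-Y\|_Y\le\sigma/4$. For usable $Y$, and $u\in\C^r$ with $\max_i|u_i|\le\sigma/4$, the deflated power method is
\begin{equation}\label{iter}
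K_0=0,\qquad K_{j+1}=\cS(Y+K_j)-Y-R(K_j)+\sum_{i=1}^ru_iA_i.
\end{equation}
The right side is $\frac12$-Lipschitz on $\mathcal B$ and has norm at most $\sigma/2$ at $0$. So it maps $\mathcal B$ into itself, and $K_j$ lies within $2^{-j}\sigma$ of its unique fixed point $K(u)$. The convergence is uniform, so
$$g_Y(u)=F(Y+K(u))$$
is holomorphic on the open polydisc of radius $\sigma/4$, with $|g_Y|\lesssim1$. For real $u$ the matrix $Y+K(u)$ is positive definite, and hence $g_Y(u)\le\spq\Phi$.

\emph{Step 2: the norm is attained.}
Suppose that $K_*=Y_*-Y$ has $\|K_*\|_Y\le\eta\le\sigma$. Since $\cS(Y_*)=Y_*$, we have $\|\cS(Y)-Y\|_Y\lesssim\eta$. The numbers $u_i^*=\ell_i(K_*)$ satisfy $|u_i^*|\lesssim\eta$. Choose $\eta=L^{-C}$ so that all these quantities are at most $\sigma/8$. Then $Y$ is usable, and $K_*$ is the fixed point of \eqref{iter} at $u=u^*$. Therefore
\begin{equation}\label{reduced}
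\spq\Phi=\max_Y\ \max_{u\in[-\sigma/8,\,\sigma/8]^r}g_Y(u),
\end{equation}
where $Y$ runs over the usable matrices on the list of Lemma \ref{start}. The list has $\exp(L^C)$ members. Those with $\|\cS(Y)-Y\|_Y$ between $\sigma/8$ and $\sigma/4$ may be kept or discarded, so the test need not be exact.

\emph{Step 3: maximizing $g_Y$.}
Truncate the Taylor series of $g_Y$ to degree less than $d$ in each variable. By Cauchy's estimates, the error on the box in \eqref{reduced} is $\lesssim2^{r-d}$. Interpolation on the product grid of $d$ Chebyshev nodes per variable reproduces this truncation, and has norm at most $(1+\frac2\pi\ln d)^r\le d^r$ for the maximum norm. Compute the $d^r$ values of $g_Y$ to within $2^{-d}$ by \eqref{iter}. Their interpolant differs from $g_Y$ on the box by $\lesssim(2d)^r2^{-d}$. Since $r\lesssim1$, this is below $\eps/(4L)$ for some $d\lesssim\log_2(1/\eps)$.

By Renegar's theorem \cite{Ren}, solvability of $h$ rational polynomial inequalities of degree at most $D$ in $r$ real variables can be decided in time $(hD)^{O(r)}$ times a polynomial in the bit length of the coefficients. Bisection therefore gives the maximum of the interpolant on the box, to within $\eps/(4L)$, in time $(rd)^{O(r)}$. As $\spq\Phi\ge1/L$, formula \eqref{reduced} yields the norm to relative error $\eps/2$. We then undo the initial scaling. The total cost is $N^C(L\log_2\frac1\eps)^{L^C}$, which has the stated form because $\log_2\frac1\eps\ge2$.

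\emph{Step 4: rounding.}
The matrices $Y_0$ and $Z_0$ are normalizations of positive definite rational matrices of polynomial bit length. So the matrices at which $J_q$, $J_s$ and the weighted norms are evaluated have eigenvalues between $L^{-C}2^{-N^C}$ and $L^C$. Their powers, the operators $P,Q$, and singular value decompositions up to a small backward error can all be computed to $b$ bits in time polynomial in $N,\Delta,b$. The list and the operator $R$ only have to satisfy inequalities in which a factor $2$ can be spared. Rounding errors do not accumulate in \eqref{iter}, since it is a contraction. Hence $b=(NLd)^C$ bits suffice throughout.
\end{proof}

\begin{corollary}\label{cor}
Fix rational $1<p,q<\infty$, a number $\kappa_0<1$ and a number $M<\infty$. The norm can be computed to relative error $\eps$ in time polynomial in $N$ and $\log(1/\eps)$ for:
\begin{enumerate}
\item matrices $A$ with positive entries and $\kappa(A)\le\kappa_0$;
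\item positively improving entanglement breaking maps with $\kappa(\Phi)\le\kappa_0$;
\item completely positive maps whose Choi matrix has condition number at most $M$, possibly after invertible congruences of the input and the output.
\end{enumerate}
\end{corollary}
\begin{proof}
In cases 2 and 3, Lemma \ref{two} and the Birkhoff--Hopf theorem bound $\Delta_2(\Phi)$ by a constant. Case 1 is case 2 for the map $X\mapsto\operatorname{Diag}(A\operatorname{diag}X)$, which has the same norm and the same diameter as $A$.
\end{proof}

In case 2 the algorithm does not need an entanglement breaking decomposition of $\Phi$.

\section{Hardness theorems for $\spq\Phi$}
We now examine the hypotheses of Theorem \ref{main}, beginning with the diameter. The exponential time hypothesis (ETH) says that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$. It implies $\mathrm{FPT}\ne\mathrm{W}[1]$, which says that $k$-Clique cannot be solved in time $\phi(k)n^{O(1)}$ for any computable $\phi$; see \cite{Cygan}. A \emph{channel} is a completely positive map that preserves the trace.

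\begin{thm}\label{np}
Fix rational $1<p<q<\infty$. For some $C$, computing $\spq\Phi$ to relative error $n^{-C}$ is NP-hard for unital channels on $\C^{n\times n}$ with $\Delta_2(\Phi)\le C\ln n$. Under ETH, the exponent $e^{C\Delta}$ in Theorem \ref{main} cannot be replaced by $e^{o(\Delta)}$.
\end{thm}
\begin{proof}
We reduce from computing the clique number $\omega\ge2$ of a graph on $h$ vertices. First make the graph regular. Take $2h$ disjoint copies, and join the copies of each vertex $v$ by a bipartite graph that is regular of degree $h-\deg v$. No new edge lies in a triangle. So we obtain an $h$-regular graph on $n=2h^2$ vertices with the same clique number. Let $A$ be its adjacency matrix and $B=(A+\mathbf 1\mathbf 1^T)/(h+n)$. Then $B$ is doubly stochastic, with entries at least $1/(2n)$. The Motzkin--Straus theorem \cite{MS} gives
$$\mu:=\max\Bigl\{x^TBx:x\ge0,\ \sum_ix_i=1\Bigr\}=\frac{2-1/\omega}{h+n}.$$

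For small $\delta>0$ put
$$\Psi(X)=\operatorname{Diag}(B\operatorname{diag}X),\qquad\Phi=(1-\delta)\,\mathrm{id}+\delta\Psi.$$
Then $\Phi$ is a unital channel with $\frac\delta{2n}I\preceq C_\Phi\preceq nI$. By Lemma \ref{two}, $\Delta_2(\Phi)\le4\ln(2n^2/\delta)$. We claim that
\begin{equation}\label{ms}
1-\delta+\delta\mu\le\spq\Phi\le1-\delta+\delta\mu+C\delta^{1+c}.
\end{equation}
The maximum of $\ip\Pi{\Psi(\Pi)}$ over rank one projections $\Pi$ is $\mu$. Taking $X=W=\Pi$ in \eqref{bil} gives the lower bound.

For the upper bound let $(X,W)$ be a maximizing pair. Both $\mathrm{id}$ and $\Psi$ have $S_p\to S_q$ norm at most $1$. So the lower bound forces $\|X\|_q\ge\ip WX\ge1-2\delta$. As $\|X\|_q^q\le\|X\|^{q-p}$ and $q>p$, we get $\|X\|\ge1-C\delta$. Hence the projection $\Pi$ onto a top eigenvector of $X$ has $\|X-\Pi\|_p\le C\delta^{1/p}$. Then $\ip W\Pi\ge1-C\delta^{1/p}$, and \eqref{uc} gives $\|W-\Pi\|_{q^*}\le C\delta^c$. Therefore $\ip W{\Psi(X)}\le\mu+C\delta^c$, which proves \eqref{ms}.

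The values of $\mu$ for different $\omega$ are at least $1/(2n^3)$ apart. Choose $\delta$ as an inverse power of $n$ with $C\delta^c\le1/(8n^3)$. Since $\spq\Phi\le1$, an approximation with relative error $\delta/(8n^3)$ determines $\omega$. With $e^{o(\Delta)}$ in place of $e^{C\Delta}$, the clique number would be found in time $2^{h^{o(1)}}$, contrary to ETH.
\end{proof}

The ratio $\kappa$ is defined for every positively improving map, so one may ask whether Corollary \ref{cor} extends to all of them. Unless $\mathrm{FPT}=\mathrm{W}[1]$ it does not, and the failure begins immediately beyond \eqref{birk}. We build a map whose maximizers form a sphere and then write a clique problem on that sphere. The construction uses Clifford matrices, which served as hardness gadgets in \cite{BRS}.

Below, $\tau$ is the normalized trace on matrices of any size, $|u|$ is the Euclidean norm, and $T_m$ is the Chebyshev polynomial of degree $m$.

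\begin{lemma}\label{clique}
Given a graph on $n$ vertices and $2\le k\le n$, one can compute in polynomial time a rational $\gamma\ge2^{-n^{O(1)}}$ and a function
\begin{equation}\label{ridge}
f(u)=\frac1J\sum_{j=1}^J\operatorname{Re}(z_j)\,T_{m_j}(\ip{a_j}u)
\end{equation}
on the unit sphere of $\R^{k+1}$, such that $\max f\ge\gamma$ if the graph has a $k$-clique, and $\max f\le-\gamma$ otherwise. Here $z_j\in\Q(i)$ with $|z_j|=1$, the $a_j$ are rational unit vectors, and the $m_j$ are even and at most $d:=4n^2$.
\end{lemma}
\begin{proof}
Let $b_v=100^{-v}$ for $v=1,\dots,n$, and $\xi=100^{-n}/50$. Put
$$h_1(t)=\prod_v(t^2-b_v^2)^2,\qquad h_2(t)=\prod_{(v,w)}\Bigl(t^2-\bigl(\tfrac{3b_v+4b_w}5\bigr)^2\Bigr)^2,$$
where $(v,w)$ runs over ordered pairs of adjacent vertices. For $u=(u_0,\dots,u_k)$ let
$$h(u)=\sum_{i=1}^kh_1(u_i)+\sum_{1\le i<j\le k}h_2\bigl(\tfrac{3u_i+4u_j}5\bigr)\ge0.$$
A clique $v_1,\dots,v_k$ gives a zero of $h$ on the sphere: take $u_i=b_{v_i}$ and adjust $u_0$.

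Suppose there is no $k$-clique. If some $u_i$ with $i\ge1$ is at distance at least $\xi$ from all the numbers $\pm b_v$, then $h(u)\ge\xi^d$. Otherwise each such $u_i$ is within $\xi$ of some $\pm b_{v_i}$. Some pair $v_i,v_j$ with $i<j$ is then equal or nonadjacent. Comparing digits in base $100$ shows that $(\pm3b_{v_i}\pm4b_{v_j})/5$ differs from each root of $h_2$ by a nonzero multiple of $10\xi$. So again $h(u)\ge\xi^d$.

Expand the even polynomials $h_1,h_2$ in the Chebyshev basis. A positive rational multiple of $\frac12\xi^d-h$ then has the form \eqref{ridge}, with coefficients in $[-1,1]$ in place of $\operatorname{Re}(z_j)$. Approximate these coefficients, to polynomially many bits, by real parts of rational points of the unit circle. As $|T_m|\le1$ on $[-1,1]$, this keeps half of the gap.
\end{proof}

Let $\Gamma_0,\dots,\Gamma_k$ be anticommuting real symmetric matrices with $\Gamma_i^2=I$. The Jordan--Wigner construction gives such matrices of size $2^{k+1}$ with integer entries. Write $\Gamma(u)=\sum_iu_i\Gamma_i$. Then $\tau(\Gamma(u))=0$ and $\Gamma(u)\Gamma(a)+\Gamma(a)\Gamma(u)=2\ip auI$.

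\begin{lemma}\label{pencil}
For $f$ as in \eqref{ridge} there is an explicit linear map $A:\R^{k+1}\to H^D$, with $D=2^{k+1}dJ$ and coefficients in $\Q(i)$, such that every unit vector $u$ satisfies $\|A(u)\|\le1$ and
$$\tau(A(u)^l)=\mu_l\quad(l<d),\qquad\tau(A(u)^d)=\mu_d+2^{1-d}f(u).$$
The numbers $\mu_l$ depend only on $l$.
\end{lemma}
\begin{proof}
Let $B_j(u)$ be a cyclic shift on $d$ blocks with matrix weights. Take $m_j$ consecutive weights equal to $\Gamma(a_j)\Gamma(u)$ and the others equal to $\Gamma(u)$. Then multiply one weight by $z_j$. Put $A(u)=\bigoplus_j\frac12(B_j(u)+B_j(u)^\dagger)$.

For unit $u$, the matrix $B_j(u)$ is unitary and $\tau(B_j(u)^l)=0$ for $0<|l|<d$. The matrix $V=\Gamma(a_j)\Gamma(u)$ is real orthogonal, with $V+V^{-1}=2\ip{a_j}uI$. Since $d-m_j$ is even,
$$\tau(B_j(u)^d)=z_j\,\tau(V^{m_j})=z_jT_{m_j}(\ip{a_j}u).$$
The binomial theorem finishes the proof.
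\end{proof}

\begin{thm}\label{w1}
Fix rational $1<p<q<\infty$ and $0<\kappa_0<1$ with $\kappa_0^2(q-1)>p-1$. Suppose that $\spq\Phi$ can be computed to relative error $\eps$, in time polynomial in $N$ and $\log(1/\eps)$, for all positively improving maps with $\kappa(\Phi)\le\kappa_0$. Then $\mathrm{FPT}=\mathrm{W}[1]$.
\end{thm}
\begin{proof}
In this proof constants may also depend on $\kappa_0$. The hypothesis reads $\kappa_0^2(q-1)(s-1)>1$. Passing to adjoints preserves $\kappa$ and exchanges $q$ and $s$, by \eqref{bil}. So we may assume one of the following:
\begin{itemize}
\item[(A)] $q$ is not an integer;
\item[(B)] $q\ge3$ and $s\ge2$ are integers.
\end{itemize}
Let $\varsigma$ be the sign of $\binom{q-1}{d-1}$ in case (A), and let $\varsigma=1$ in case (B). Fix a rational $0<\lambda\le\kappa_0$ and $\delta=1/K$, with $K$ an integer, such that $\lambda^2(1-\delta)^2(q-1)>p-1$.

\emph{Step 1: the map.}
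Given $f$ as in \eqref{ridge}, take $A$ from Lemma \ref{pencil} applied to $\varsigma f$. We use matrices $X$ of size $KD$, with diagonal blocks $X_1$ and $X_2$ of sizes $(K-1)D$ and $D$. Let the $\Gamma_i$ act on the first block with multiplicity, and put $u_i(X)=(1-\delta)\tau(\Gamma_iX_1)$. Define
$$\Phi_f(X)=\tau(X)I+\Bigl(\lambda\Gamma(u(X))\ \oplus\ \bigl(\eta A(u(X))+\zeta X_2\bigr)\Bigr).$$
Here $\zeta=0$ in case (A), and $\zeta=c_1/D$ in case (B), for a sufficiently small rational constant $c_1>0$. The small number $\eta>0$ is chosen at the end.

For $X\succeq0$ we have $|u(X)|\le\tau(X)$ and $\|X_2\|\le KD\,\tau(X)$. Hence
\begin{equation}\label{sand}
(1-\lambda)\tau(X)I\preceq\Phi_f(X)\preceq(1+\lambda)\tau(X)I,
\end{equation}
and the same holds for $\Phi_f^*$. Lemma \ref{pinch} and the Birkhoff--Hopf theorem give $\kappa(\Phi_f)\le\lambda\le\kappa_0$.

Let $\nu_f=(KD)^{1/p-1/q}\spq{\Phi_f}$. This is the norm of $\Phi_f$ when Schatten norms are defined with $\tau$, as they are from now on. By \eqref{sand}, $\nu_f\le2$. Testing on $X=I+t(\Gamma_0\oplus0)$ gives
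$$\nu_f\ge1+\tfrac{1-\delta}2\bigl(\lambda^2(1-\delta)^2(q-1)-(p-1)\bigr)t^2-O(t^4)-\eta.$$
So for small $\eta$ we have $\nu_f\ge1+2c_0$, where the constant $c_0>0$ does not depend on $c_1$.

\emph{Step 2: the maximizers.}
Let $(X,W)$ be a maximizing pair for $\nu=\nu_f$. Put $u=u(X)$, $\alpha=\tau(X)$ and $\beta=\tau(W)$. By \eqref{sand}, $\alpha,\beta\in[\frac12,1]$. Also $\nu\le1+|u|+KD\zeta$, so $c_0\le|u|\le1$ when $c_1$ is small.

By \eqref{crit}, $W=(\Phi_f(X)/\nu)^{q-1}$ and $X=(\Phi_f^*(W)/\nu)^{s-1}$. Thus $X$ and $W$ are block diagonal, with operator norms at most $M=2^{q+s}$. Their second blocks satisfy
\begin{equation}\label{scalar}
w=\Bigl(\frac{\alpha+b+\zeta x}\nu\Bigr)^{q-1},\qquad x=\Bigl(\frac{\beta+\zeta w}\nu\Bigr)^{s-1},
\end{equation}
with $(b,x,w)=(\eta A(u),X_2,W_2)$.

Consider \eqref{scalar} as a scalar system with complex $|b|\le1/4$. For small $c_1$, its right side is a contraction of the polydisc $|x|,|w|\le M$ into itself, and both bases have real part at least $1/16$. So the system has a unique solution $x(b),w(b)$ there. It is holomorphic in $b$ and positive for real $b$. The matrix equations express $X_2$ and $\eta A(u)$ as functions of $W_2$. Diagonalizing $W_2$ therefore gives
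$$X_2=x(\eta A(u)),\qquad W_2=w(\eta A(u)).$$

Write $h_l$ for the $l$-th Taylor coefficient at $0$ of a function $h$. We claim that
\begin{equation}\label{coef}
\varsigma\,w_{d-1}\ge\omega,\qquad\text{where }\omega=2^{-n^{O(1)}}\text{ does not depend on }\eta.
\end{equation}
In case (A), $w_{d-1}=\nu^{1-q}\alpha^{q-d}\binom{q-1}{d-1}$, and the binomial coefficient has modulus at least $c^d/d!$. In case (B), iterating \eqref{scalar} from $x=w=0$ shows that all Taylor coefficients are nonnegative. Keeping single terms of the two integer powers gives $w_0\ge c$, $x_l\ge c\zeta w_l$ and $w_{l+1}\ge c\zeta x_l$. The last bound uses $q\ge3$. Hence $w_{d-1}\ge(c\zeta)^{2d}$, and \eqref{coef} holds in both cases.

\emph{Step 3: comparing two instances.}
Let $\tilde f$ have the form \eqref{ridge} with the same $k,d,J$, and suppose that $\max\tilde f\ge\max f+\gamma$. Let $\tilde A$ be the linear map used in $\Phi_{\tilde f}$. Choose $\tilde u$ with $|\tilde u|=|u|$ such that $\tilde u/|u|$ maximizes $\tilde f$.

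Let $e$ be the unit vector along $u+\tilde u$, or a unit vector orthogonal to $u$ if $\tilde u=-u$. Put $U=\Gamma(e)$. Then $U\Gamma(a)U=\Gamma(2\ip eae-a)$, and this orthogonal transformation of $a$ sends $u$ to $\tilde u$. Define
$$\tilde X=UX_1U\oplus x(\eta\tilde A(\tilde u)),\qquad\tilde W=UW_1U\oplus w(\eta\tilde A(\tilde u)).$$
Then $u(\tilde X)=\tilde u$ and $\ip{u(\tilde X)}{u(\tilde W)}=\ip{u(X)}{u(W)}$.

For $h$ holomorphic and bounded by a constant on $|b|<1/4$, put
$$[h]=\tau\bigl(h(\eta\tilde A(\tilde u))\bigr)-\tau\bigl(h(\eta A(u))\bigr).$$
By Lemma \ref{pencil} and Cauchy's estimates, $[h]=O((4\eta)^d)$. More precisely,
\begin{equation}\label{bracket}
[h]=2\varsigma\,h_d\,(\eta|u|/2)^d\bigl(\tilde f(\tilde u/|u|)-f(u/|u|)\bigr)+O((4\eta)^{d+1}).
\end{equation}
By \eqref{scalar}, $x^p$ and $w^{q^*}$ are such functions. From the definitions,
\begin{gather*}
\tau(\tilde X^p)=1+\delta[x^p],\qquad\tau(\tilde W^{q^*})=1+\delta[w^{q^*}],\\
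\tau\bigl(\tilde W\,\Phi_{\tilde f}(\tilde X)\bigr)=\nu+\delta[\beta x+\alpha w+bw+\zeta xw]+\delta^2[x][w].
\end{gather*}
Normalizing $\tilde X,\tilde W$ and taking logarithms gives $\ln\nu_{\tilde f}\ge\ln\nu+\delta[\mathcal L]-O((4\eta)^{2d})$, where
$$\mathcal L(b)=\frac{\beta x+\alpha w+bw+\zeta xw}\nu-\frac{x^p}p-\frac{w^{q^*}}{q^*}.$$
The equations \eqref{scalar} say that the partial derivatives of this expression in $x$ and $w$ vanish. So $\mathcal L'(b)=w(b)/\nu$ and $\mathcal L_d=w_{d-1}/(d\nu)$. By \eqref{coef} and \eqref{bracket},
$$\ln\nu_{\tilde f}-\ln\nu_f\ge\frac{\delta\omega\gamma}d\Bigl(\frac{c_0\eta}2\Bigr)^d-O((4\eta)^{d+1}).$$
For a suitable $\eta=2^{-n^{O(1)}}$, the right side is at least $2^{-n^{O(1)}}$.

\emph{Step 4: the reduction.}
Take $f$ from Lemma \ref{clique}. The zero function also has the form \eqref{ridge}, with all $z_j=i$. By Step 3, $\ln\nu_f-\ln\nu_0$ is at least $2^{-n^{O(1)}}$ if the graph has a $k$-clique, and at most $-2^{-n^{O(1)}}$ otherwise. The maps $\Phi_f$ and $\Phi_0$ can be written down in time $2^{O(k)}n^{O(1)}$. Computing both norms with $\log(1/\eps)=n^{O(1)}$ therefore decides $k$-Clique in time $2^{O(k)}n^{O(1)}$.
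\end{proof}

One case remains open. The maps in Theorem \ref{w1} are not completely positive in general. On the other hand, $\Delta_2$ is not bounded by any function of $\Delta$, as random unitary channels with $O(n)$ Kraus operators show \cite{Aub,HW}. So our theorems do not decide the complexity for completely positive maps when only $\kappa(\Phi)\le\kappa_0$ is assumed. The algorithm would extend to them given any dimension-free bound on the number of singular values above $\delta$ in Lemma \ref{low}. We do not know whether such a bound holds.

\end{document}
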